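# How much of a discrete ancestral graph model is generated by its canonical hidden variable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the ancestral graph $X_1\to X_2\leftrightarrow X_3\leftarrow X_4$, the canonical hidden variable model equals the ancestral graph model in the Gaussian case but not in the binary case. We compare the two models when $X_1,X_4$ have $m$ levels and $X_2,X_3$ have $d\to\infty$ levels. The relative volume of the hidden variable model drops from one to zero at $m=2\log d/(1-\gamma)$, where $\gamma$ is Euler's constant. If $(1-\gamma)m/\log d\to\alpha<2$, a typical distribution requires $d^{\min\{1+\alpha,2\}+o(1)}$ hidden states, although polynomial constraints of non-independence type disappear at $1+m(d-1)$ states. For $\alpha>2$, we find the largest fraction of a typical distribution that the hidden variable can explain.

Running title: Canonical hidden variables and discrete ancestral graph models

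Key words: ancestral graph, Bayesian network, Bell inequality, hidden variables, no-signalling polytope, phase transition

## 1 Introduction

Ancestral graphs encode the conditional independences that remain when some variables of a Bayesian network are unobserved. Replacing each bi-directed edge by a hidden common parent gives the canonical directed acyclic graph (DAG), which induces the same independences (Richardson & Spirtes, 2002, §6). It need not induce the same distributions. Drton & Garcia (n.d.) studied this difference for the graph

$$G:\quad X_1\to X_2\leftrightarrow X_3\leftarrow X_4,$$

which encodes

$$X_1\perp\!\!\!\perp(X_3,X_4),\qquad (X_1,X_2)\perp\!\!\!\perp X_4. \tag{1}$$

Its canonical DAG is $X_1\to X_2\leftarrow H\to X_3\leftarrow X_4$. They showed that this DAG generates every Gaussian distribution satisfying (1), but imposes cubic equations if all five variables are binary. We ask which behaviour is typical when the observed variables have many levels, and how many states $H$ then needs.

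Equations cannot settle this. They disappear once $H$ has enough states, as an instance of the theorem of Evans (2018), but the inequalities of Bell (1964) remain. In physics, the two models for $(X_2,X_3\mid X_1,X_4)$ are called the no-signalling and the local polytope. Their volume ratio is $16/17$ for binary observations. Duarte *et al.* (2018) and Lin *et al.* (2022) estimated it by simulation in other small cases. The latter found that it decreases with the number of levels of $X_1,X_4$ and, after an initial dip, increases with that of $X_2,X_3$. Asymptotic results exist for correlation matrices of binary responses (González-Guillén *et al.*, 2016; Duarte *et al.*, 2018), but we know of none for a growing number of response levels, even with binary $X_1,X_4$. The number of hidden states is bounded below by a matrix rank (de Vicente, 2017) and above by Carathéodory's theorem (see Rosset *et al.*, 2018). The upper bound is about the square of the lower one.

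We find a sharp threshold for the volume ratio, and the exponent of the typical number of hidden states below that threshold (Section 2). The proofs start from a comparison of the uniform distribution on the model with independent exponential variables (Section 3). This yields inequalities that limit what a hidden variable can generate (Section 4). We then construct hidden variables that attain these limits (Section 5).

## 2 The canonical Bayesian network for variables with many levels

### 2.1 Parameterization of the two models

Let $X_1,X_4$ take values in $[m]=\{1,\dots,m\}$ and $X_2,X_3$ in $[d]$, where $m,d\ge2$. In both models $X_1$ and $X_4$ are independent with arbitrary marginal distributions, which we take to be positive. It remains to describe the $md\times md$ matrix

$$W(ij,\ell k)=d^2\,P(X_2=j,X_3=k\mid X_1=i,X_4=\ell).$$

Its rows fall into $m$ *groups* according to $i$, its columns according to $\ell$, and its cells into $m^2$ *blocks*.

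A bullet in place of an index denotes an average. We call $A(ij,\ell\bullet)$ and $A(i\bullet,\ell k)$ the *row means* and *column means* of a matrix $A$, and write $\langle A\rangle$ for the mean of all entries. Except in outer products $xy^t$, products, functions and inequalities of matrices are taken entrywise. The norm $\|\cdot\|$ is the maximum norm.

A vector $x$ is *balanced* if $x(i\bullet)$ does not depend on $i$. A matrix is balanced if all its rows and columns are. Given $X_1\perp\!\!\!\perp X_4$, the independences (1) say that $W$ lies in the polytope

$$\mathbb G=\{W\ge0 : W\text{ is balanced},\ \langle W\rangle=1\}.$$

Volume on $\mathbb G$ is, up to a constant, Lebesgue measure in the linear parameterization of Drton & Garcia (n.d., §3.5).

A *product matrix* is a matrix $xy^t$ with $x,y\ge0$ balanced. Let $\mathcal C$ be the cone of finite sums of product matrices. Let $r(Q)$ be the least number of terms in such a sum for $Q$, with $r(Q)=\infty$ if $Q\notin\mathcal C$. A non-zero product matrix can be written as

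$$w\,d^2xy^t, \tag{2}$$

where $w$ is its mean and every group of $x$ and of $y$ is a probability vector. We may read $w$ as the probability of a hidden state, and $x,y$ as the conditional distributions of $X_2,X_3$ in that state. Hence the canonical model with $r$ hidden states is $\mathbb D_r=\{W\in\mathbb G:r(W)\le r\}$, and the model with unrestricted $H$ is $\mathbb D=\mathbb G\cap\mathcal C$.

For $h\in[d]^m$, let $1_h$ be the indicator vector of $\{(i,h_i):i\in[m]\}$. The cone $\mathcal C$ is generated by the matrices $1_h1_{h'}^t$, and Carathéodory's theorem gives

$$r(Q)\le m^2d^2\qquad\text{for all }Q\in\mathcal C. \tag{3}$$

### 2.2 Polynomial constraints

The following elementary observation supplements the known rank bound.

**Proposition 1.** *The model $\mathbb D_r$ has the same dimension as $\mathbb G$ if and only if $r\ge1+m(d-1)$.*

*Proof.* The balanced vectors form a space $U$ of dimension $n=1+m(d-1)$, and the balanced matrices form $U\otimes U$. A generic element of $\mathbb G$ therefore has rank $n$, and $r(W)\ge\operatorname{rank}W$. Conversely, choose a basis $x_1,\dots,x_n$ of $U$ consisting of positive vectors. The map $(y_1,\dots,y_n)\mapsto\sum x_\nu y_\nu^t$ is an isomorphism from $U^n$ to $U\otimes U$, so positive $y_\nu$ yield an open cone. □

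For $m=d=r=2$, the rank condition gives the cubics of Drton & Garcia.

### 2.3 Typical distributions

Let $\xi$ be a standard exponential variable and set

$$\kappa=E[\xi\log\xi]=1-\gamma\approx0.4228.$$

In the next two theorems $W$ is uniformly distributed on $\mathbb G$, and

$$d\to\infty,\qquad \kappa m/\log d\to\alpha\in[0,\infty].$$

We write "whp" for "with probability tending to one".

**Theorem 2.** *If $\alpha<2$, then $\operatorname{vol}(\mathbb D)/\operatorname{vol}(\mathbb G)\to1$, and*

$$\frac{\log r(W)}{\log d}\to\min\{1+\alpha,2\}\quad\text{in probability}.$$

*If $\alpha>2$, then $\operatorname{vol}(\mathbb D)/\operatorname{vol}(\mathbb G)\to0$.*

The threshold lies at $m\approx4.73\log d$. In particular, for every fixed $m$ the Gaussian equality of the two models is recovered up to a set of vanishing relative volume. For $1\le\alpha<2$, the bound (3) has the correct exponent for most distributions in the model.

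Beyond the threshold we measure lack of fit by

$$\pi(W)=1-\max\{\langle Q\rangle:Q\in\mathcal C,\ Q\le W\}.$$

This is the mixture index of Rudas *et al.* (1994), applied to conditional distributions, and also the nonlocal fraction of Elitzur *et al.* (1992). For $t>0$ define

$$\lambda_t=1-e^{-t},\qquad \varphi_t(w)=\min\{w,t\}/\lambda_t,\qquad \kappa_t=E[\varphi_t(\xi)\log\varphi_t(\xi)].$$

With $J_t=\int_0^tw\log(t/w)e^{-w}dw$, we have $\kappa_t=\log(t/\lambda_t)-J_t/\lambda_t$. The derivative of this function is $e^{-t}J_t/\lambda_t^2$, so $\kappa_t$ increases strictly from $0$ to $\kappa$.

**Theorem 3.** *If $2<\alpha<\infty$, then $\pi(W)\to e^{-t}$ in probability, where $t$ is the unique solution of $\kappa_t=2\kappa/\alpha$.*

## 3 The uniform distribution on the ancestral graph model

Throughout the proofs $d$ is large, $c$ is a positive constant that may change from line to line, and

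$$L=\log d,\qquad K=L^2,\qquad\delta=L^{-6},\qquad\tau=\delta^2/16.$$

We assume $\alpha<\infty$, so that $m=O(L)$. To treat $\alpha=\infty$ later, we allow $W$ in Sections 3 and 4 to consist of the first $m\times m$ blocks of a uniform matrix with $m^*\ge m$ groups, where $m^*$ is arbitrary.

**Lemma 4.** *Fix $i,\ell$ and $j\ne j'$. Condition on the sum $\sigma$ of rows $ij$ and $ij'$ and on all other rows of the full matrix. Then the ratios $U_k=W(ij,\ell k)/\sigma(\ell k)$ have a joint density on $[0,1]^d$ that is at most $m^*d$. This density is a non-increasing function of $|V|$, where $V=\sum_k\sigma(\ell k)(U_k-\frac12)$.*

*Proof.* Row $ij$ is conditionally uniform on the balanced vectors $x$ with $0\le x\le\sigma$. Let $S$ be the common group sum of $\sigma$. The density is proportional to $f(V)=\prod_{\ell'\ne\ell}f_{\ell'}(V)$, where $f_{\ell'}(v)$ is the volume of the slice of the box $\prod_k[0,\sigma(\ell'k)]$ at coordinate sum $S/2+v$.

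Each $f_{\ell'}$ is even, and $f_{\ell'}^{1/(d-1)}$ is concave on $[-S/2,S/2]$ by the Brunn–Minkowski inequality. Thus $f$ is non-increasing in $|v|$, and

$$f(v)\ge f(0)(1-2|v|/S)^{(m^*-1)(d-1)}.$$

For independent uniform $U_k$, the variable $|V|$ likewise has a non-increasing density on $[0,S/2]$. The normalizing constant is therefore at least $f(0)\int_0^1(1-u)^{(m^*-1)(d-1)}du\ge f(0)/(m^*d)$. □

Let $\Xi$ be an $md\times md$ matrix of independent standard exponential variables. Obtain $W^\circ$ from $W$ by replacing the last row and column of each block with independent standard exponential variables. Part (b) below adapts a comparison used for doubly stochastic matrices by Chatterjee *et al.* (2010).

**Lemma 5.**

*(a) Whp, $\|W\|\le K$.*

*(b) If a property fails for $\Xi$ with probability at most $\exp(-d^{7/4})$, then it holds whp for $W^\circ$.*

*(c) If $f=f_d$ satisfies $|f|\le L^{O(1)}$, then whp the mean of $f(W)$ over every block is $Ef(\xi)+O(d^{-1/10})$.*

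*(d) If $m^*=m$, then whp every row and every column of every block has at most $\delta d$ entries below $\tau$.*

*Proof.* (a) Each entry has a log-concave distribution, with mean one by symmetry. Such variables have uniformly exponential tails (Borell, 1974), and a union bound applies.

(b) In Lemma 4, $2V/d$ is the difference of two row means. Reweighting by a non-increasing function of $|V|$ can only reduce the tail probabilities of $|V|$. If all $\sigma(\ell k)\le2K$, Hoeffding's inequality thus bounds the conditional probability of $|V|>d^{3/5}$ by $2\exp(-d^{1/5}/(2K^2))$. The same holds for columns. So whp all row and column means of $W$ lie within $\varepsilon=d^{-1/3}$ of one.

Condition on all row and column means of the full matrix, and suppose that this event holds. The blocks are then independent and uniform on transportation polytopes. Use the upper left $(d-1)^2$ entries of a block as coordinates. Let $\mathcal B$ be the polytope whose row and column means all equal one. The formula of Canfield & McKay (2009) for the volume of the Birkhoff polytope implies that $\mathcal B$ has volume $\exp(d^2+O(dL))$.

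The polytope with row means $a_j$ and column means $b_k$ contains the translate of $(1-\varepsilon)\mathcal B$ by the matrix with entries $(a_j-1+\varepsilon)(b_k-1+\varepsilon)/\varepsilon$. Its volume is therefore at least $\exp(d^2-O(d^{5/3}))$. On this polytope the density of independent exponential coordinates is at least $\exp(-d^2)$. Hence the conditional law of $W^\circ$ has density at most $\exp(O(m^2d^{5/3}))$ with respect to that of $\Xi$, which proves (b).

(c) Apply (b) and Hoeffding's inequality. The matrices $W$ and $W^\circ$ differ in at most $2d$ cells of each block.

(d) By (c), whp each block has a row $j'$ with at most $2\sqrt\tau d$ entries below $\sqrt\tau$. By Lemma 4 and Hoeffding's inequality, the probability that more than $2\sqrt\tau d$ of the $U_k$ lie below $\sqrt\tau$ is at most $md\exp(-2\tau d)$. Whp this happens for no choice of $i,\ell,j,j'$. Now $W(ij,\ell k)<\tau$ implies $W(ij',\ell k)<\sqrt\tau$ or $U_k<\sqrt\tau$, and $4\sqrt\tau=\delta$. Columns are treated in the same way. □

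## 4 Inequality constraints imposed by the hidden variable

For positive integers $a,b$, call the product matrix (2) *$(a,b)$-spread* if $(a-1)\|x\|\le1/L$ and $(b-1)\|y\|\le1/L$. Every product matrix is $(1,1)$-spread. Put

$$\Gamma(a,b)=\frac1m\Big(\frac{\log(ed/a)}b+\frac{\log(ed/b)}a\Big).$$

**Lemma 6.** *Let $\varphi:(0,\infty)\to(0,2K]$, possibly depending on $d$, satisfy $E\varphi(\xi)\le1$. Whp,*

$$\langle Q\log\varphi(W)\rangle\le\langle Q\rangle\,\Gamma(a,b)+o(1),$$

*uniformly over all $a,b$ with $ab\le d$ and all sums $Q\le W$ of $(a,b)$-spread product matrices.*

*Proof.* A *frame* is a set of cells obtained by choosing at most $a$ rows and at most $b$ columns from each group and taking all their intersections. The number of frames is at most

$$(ed/a)^{ma}(ed/b)^{mb}=\exp(m^2ab\,\Gamma(a,b)).$$

By Markov's inequality, the sum of $\log\varphi(\Xi)$ over a fixed set of cells exceeds $u$ with probability at most $e^{-u}$. Apply this to unions of frames with the last row and column of each block deleted, take a union bound, and use Lemma 5(b). The deleted cells add at most $2m^2d\log(2K)$. Thus whp, for all $a,b$ and every union $F$ of $n\le d^2$ frames,

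$$\sum_F\log\varphi(W)\le nm^2ab\,\Gamma(a,b)+3d^{7/4}. \tag{4}$$

Fix $W$ satisfying (4) and $\|W\|\le K$. Given $Q$, perform $N=\lfloor d^2/(KLab)\rfloor$ independent trials. In a trial, select each term (2) of $Q$ with its probability $w$, and select nothing with probability $1-\langle Q\rangle$. If a term is selected, draw $a$ rows from each group according to $x$ and $b$ columns from each group according to $y$, all independently. List the $m^2ab$ resulting cells, with repetitions.

A position in the list that belongs to a given block is filled by the cell $\zeta$ of that block with probability $Q(\zeta)/d^2\le K/d^2$. Its cell recurs within the same trial with probability at most $2/L$, because the term is spread. It recurs in another trial with probability at most $NabK/d^2\le1/L$.

The sum of $\log\varphi(W)$ over all lists exceeds the sum over the distinct cells by at most $\log(2K)$ per repetition. Taking expectations and using (4), we obtain

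$$Nm^2ab\,\langle Q\log\varphi(W)\rangle\le Nm^2ab\Big(\langle Q\rangle\Gamma(a,b)+\frac{3\log(2K)}L\Big)+3d^{7/4}.$$

Since $Nab\ge d^2/(2KL)$, the claim follows. □

**Proposition 7.** *(a) If $2<\alpha<\infty$ and $\kappa_t=2\kappa/\alpha$, then whp $\pi(W)\ge e^{-t}-o(1)$.*

*(b) If $1<\beta<\min\{1+\alpha,2\}$, then whp $r(W)>d^\beta$.*

*Proof.* (a) Let $B=\log(t/\lambda_t)$. This is the maximum of $\log\varphi_t$, and $B>\kappa_t$. As $\Gamma(1,1)\to\kappa_t$, Lemma 6 gives, for all $Q\in\mathcal C$ with $Q\le W$,

$$\langle Q\rangle(B-\kappa_t)\le\langle Q(B-\log\varphi_t(W))\rangle+o(1)\le\langle W(B-\log\varphi_t(W))\rangle+o(1).$$

The function $w(B-\log\varphi_t(w))$ is bounded and equals $\lambda_t\varphi_t(w)(B-\log\varphi_t(w))$. By Lemma 5(c), the right side tends to $\lambda_t(B-\kappa_t)$. Hence $\langle Q\rangle\le\lambda_t+o(1)$.

(b) Take $\varphi(w)=\min\{w,K\}$. Whp $\varphi(W)=W$ and $\langle W\log W\rangle=\kappa+o(1)$. Suppose that $W$ is a sum of at most $d^\beta$ terms (2). The terms with $w<d^{-\beta}/L$ contribute at most $(\log K)/L$ to $\langle W\log W\rangle$. Every other term has entries at most $K$, and so satisfies $\|x\|\|y\|\le L^3d^{\beta-2}$.

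If both norms are at most $L^{-2}$, the term is $(a,a)$-spread with $a=\lfloor L\rfloor$. Otherwise it is $(1,b)$-spread or $(b,1)$-spread with $b=\lfloor d^{2-\beta}L^{-6}\rfloor$. We have $\Gamma(a,a)\to0$ and $\Gamma(1,b)=\Gamma(b,1)\to(\beta-1)\kappa/\alpha$. Applying Lemma 6 to the three classes of terms and adding gives $\kappa\le(\beta-1)\kappa/\alpha+o(1)$. This contradicts $\beta<1+\alpha$. □

## 5 Construction of the hidden variable

From now on $m^*=m$. We set aside a small part of $W$, represent almost all of the rest, and use the reserved part to absorb the error. The approximate step resembles the covering argument of Wyner (1975). The use of a reserve is borrowed from the absorbing method in combinatorics (Rödl *et al.*, 2006).

### 5.1 Approximate representation

Let $\varphi$ be a function, possibly depending on $d$, with $E\varphi(\xi)=1$ and $0\le\varphi(w)\le\min\{Cw,2K\}$ for a constant $C$. Suppose that $\varphi$ converges pointwise to $\bar\varphi$. Put $\bar\kappa=E[\bar\varphi(\xi)\log\bar\varphi(\xi)]$ and $\rho=\lim\bar\kappa m/L$.

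**Lemma 8.** *If $\rho<2$, then whp there is $Q\in\mathcal C$ with $Q\le\varphi(W)$ and $\langle Q\rangle\ge1-d^{-c}$. If $\rho<\beta<1$, we may also require $r(Q)\le\lceil d^{1+\beta}\rceil$.*

*Proof.* For a list $\mathcal H$ of elements of $[d]^m$, consider the matrices

$$Q=\sum_{h\in\mathcal H}1_hy_h^t,\qquad y_h\ge0\text{ balanced}. \tag{5}$$

Let $F_{\mathcal H}(A)$ be the largest mean of such a matrix with $Q\le A$. This is non-decreasing in $A$, and lowering the entry $A(ij,\ell k)$ by $u$ lowers it by at most $u/d^2$. Indeed, we can reduce the numbers $y_h(\ell k)$ with $h_i=j$ by a total of at most $u$, and then scale down the other groups of each $y_h$ to restore balance. In particular, every matrix (5) satisfies

$$F_{\mathcal H}(A)\ge\langle Q\rangle-m^2\langle(Q-A)_+\rangle. \tag{6}$$

Now let $A=\varphi(\Xi)$. By the bounded differences inequality (McDiarmid, 1989), $F_{\mathcal H}(A)$ falls more than $d^{-1/10}$ below its expectation with probability at most $\exp(-d^{9/5}/(2m^2K^2))$. Lemma 5(b) applies, and passing from $W^\circ$ to $W$ costs at most $4m^2K/d$. It therefore suffices to find a fixed list of the required length with $EF_{\mathcal H}(A)\ge1-d^{-c}$.

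We use one tail estimate. Let $\kappa'>\bar\kappa$. The derivative of $\theta\mapsto\log E\bar\varphi(\xi)^{1+\theta}$ at zero is $\bar\kappa$. By dominated convergence, some fixed $\theta>0$ thus satisfies $E\varphi(\xi)^{1+\theta}\le e^{\theta\kappa'}$ for large $d$. If $\Pi$ is a product of $n$ distinct entries of $A$, then

$$E[\Pi\,1\{\Pi>u\}]\le u^{-\theta}e^{\theta\kappa'n}. \tag{7}$$

*The case $\rho<2$.* Take $\mathcal H=[d]^m$. Choose $\kappa'>\bar\kappa$ and $\varepsilon>0$ such that $\kappa'(m+1)/2\le(1-2\varepsilon)L$ for large $d$. A pair $(h,h')$ selects the entry $A(ih_i,\ell h'_\ell)$ from each block. Let $\Pi(h,h')$ be the product of these $m^2$ entries.

Call the pair *regular* if, for all $I,J\subseteq[m]$ and $(i,\ell)\in I\times J$, the product of its entries over $(I\times J)\setminus\{(i,\ell)\}$ is at most $d^{(1-\varepsilon)n}$, where $n=|I|+|J|-2$. Set

$$Q=d^{2-2m}\sum_{(h,h')\text{ regular}}\Pi(h,h')\,1_h1_{h'}^t.$$

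We have $|I||J|-1\le(n/2+1)^2-1\le n(m+1)/2$. By (7), each condition with $n>0$ removes at most $d^{-\theta\varepsilon n}$ from $E\Pi(h,h')=1$. Hence

$$E\langle Q\rangle\ge1-m^2\big[(1+d^{-\theta\varepsilon})^{2m-2}-1\big]\ge1-d^{-c}.$$

For a cell $\zeta$, write $Q(\zeta)=A(\zeta)Z$. Here $Z$ is an average over the $d^{2m-2}$ pairs that select $\zeta$, and each term is the indicator of regularity times the product of the other $m^2-1$ entries. Condition on $A(\zeta)$. Then $Z$ has mean at most one.

Consider two of these pairs whose row choices agree exactly on $I$ and whose column choices agree exactly on $J$. For given $I,J$, the proportion of such couples is at most $d^{-n}$. If $n=0$, the two terms are conditionally independent. Otherwise their product has conditional mean at most $d^{(1-\varepsilon)n}$, because regularity bounds one copy of the shared factors, and the remaining factors are independent with mean one. Thus

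$$\operatorname{var}(Z\mid A(\zeta))\le(1+d^{-\varepsilon})^{2m-2}-1.$$

It follows that $E(Q(\zeta)-A(\zeta))_+\le d^{-c}$, and (6) completes this case.

*The case $\rho<\beta<1$.* Choose $\kappa'>\bar\kappa$ and $\beta'$ with $\lim\kappa'm/L<\beta'<\beta$. Put $y_h(\ell k)=\prod_iA(ih_i,\ell k)$ if each of the $m$ products that omit one factor is at most $d^{\beta'}$, and put $y_h(\ell k)=0$ otherwise.

The entries of $y_h$ are independent and identically distributed. They are bounded by $2Kd^{\beta'}$, and by (7) their mean lies in $[1-d^{-c},1]$. Each group mean of $y_h$ therefore has variance at most $2Kd^{\beta'-1}$. Scaling all groups down to the smallest group mean gives a balanced vector $\tilde y_h\le y_h$ whose mean has expectation at least $1-d^{-c}$.

Let $\mathcal H$ consist of $N=\lceil d^{1+\beta}\rceil$ independent uniform elements of $[d]^m$, and set $Q=(d/N)\sum_{h\in\mathcal H}1_h\tilde y_h^t$. Then $E\langle Q\rangle\ge1-d^{-c}$. For $\zeta=(ij,\ell k)$ we have $Q(\zeta)\le A(\zeta)Z$, where

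$$Z=\frac dN\sum_{h\in\mathcal H}1\{h_i=j\}\min\Big\{d^{\beta'},\prod_{i'\ne i}A(i'h_{i'},\ell k)\Big\}$$

is independent of $A(\zeta)$. Given $A$, the variable $Z$ has mean at most $Y=\prod_{i'\ne i}A(i'\bullet,\ell k)$ and variance at most $d^{\beta'-\beta}Y$. Moreover $EY=1$ and $\operatorname{var}Y\le(1+2K/d)^m-1$. Hence $E(Z-1)_+\le d^{-c}$. By (6), $EF_{\mathcal H}(A)\ge1-d^{-c}$ holds for the random list, and so for some fixed list. □

### 5.2 Exact representation of the remainder

In this subsection $g$ is any fixed matrix with $0\le g\le1$ whose row and column means are all at least $1-\delta$. Also, $1\le B\le L^{O(1)}$. We repeatedly use that $\prod g_\nu\ge1-\sum(1-g_\nu)$ for numbers in $[0,1]$.

**Lemma 9.** *If $R$ is balanced and $|R-g|\le O(m\delta)\,g$, then $r(R)\le dL^{O(1)}$.*

*Proof.* We choose a set of hidden states and solve a linear system for their response probabilities.

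*The states.* Identify $[d]$ with $\mathbb Z_d$. Let $\mathcal V\subset\mathbb Z_d^m$ consist of $0$ and the vectors $2^be_i$, where $e_i$ is a unit vector, $b\ge0$ and $2^b<d$. Then $M=|\mathcal V|=O(L^2)$, so that

$$m\delta M^2\to0. \tag{8}$$

Let $N=\lceil L^2/\delta^2\rceil$ and $u^1,\dots,u^N\in\mathbb Z_d^m$. A *state* is a triple $\omega=(n,q,v)\in[N]\times\mathbb Z_d\times\mathcal V$, and we put $h(\omega)=u^n+(q,\dots,q)+v$. For a function $f$ on the states, let $Tf(ij)$ be its average over the $NM$ states with $h_i(\omega)=j$. For arrays indexed by states and columns, $T$ acts on each column separately. Define

$$P(\omega,\ell k)=\prod_ig(ih_i(\omega),\ell k).$$

Then $P(\omega,\ell\bullet)\ge1-m\delta$.

If the $u^n$ are independent and uniform, then $TP(ij,\ell k)$ is $g(ij,\ell k)$ times an average of $N$ independent variables in $[0,1]$, each with mean at least $1-(m-1)\delta$. By Hoeffding's inequality and a union bound, we can fix the $u^n$ so that $TP\ge(1-m\delta)g$.

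For an array $\Phi(\omega,\ell k)$ put

$$S\Phi=T(P\Phi)=\frac1{NM}\sum_\omega1_{h(\omega)}\,(P\Phi)(\omega,\cdot)^t.$$

Since $P(\omega,\ell k)\le g(ij,\ell k)$ whenever $h_i(\omega)=j$, we get

$$|S\Phi-g\,T\Phi|\le m\delta\|\Phi\|\,g. \tag{9}$$

Call $\Phi$ *admissible* if every vector $(P\Phi)(\omega,\cdot)$ is balanced. Then $S\Phi$ is balanced. If in addition $\Phi\ge0$, then $r(S\Phi)\le NMd$.

*Inverting $T$.* We claim that there is a linear map $\Lambda$, from vectors to functions on the states, such that

$$T\Lambda x(ij)=x(ij)-x(i\bullet)+x(1\bullet),\qquad\|\Lambda x\|\le M^2\|x\|. \tag{10}$$

Let $1_{ij}$ be the indicator of row $ij$. Define $D_{ijb}$ to equal $M$ on the states $(n,j-u^n_i,0)$, to equal $-M$ on the states $(n,j-u_i^n,2^be_i)$, and to vanish elsewhere. Then $TD_{ijb}=1_{ij}-1_{i,j+2^b}$. The vector with entries $x(ij)-x(i\bullet)$ is

$$\frac1d\sum_{a=0}^{d-1}\sum_{i,j}x(ij)(1_{ij}-1_{i,j+a}).$$

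Telescope each difference along the binary expansion of $a$. For fixed $a$, each vector $TD_{ijb}$ arises at most once. Its total coefficient is thus linear in $x$ and at most $\|x\|$ in absolute value. Let $\Lambda x$ be the same combination of the $D_{ijb}$, plus the constant $x(1\bullet)$. Each state lies in the support of at most $M-1$ of the $D_{ijb}$, so (10) holds.

*Inverting $S$.* Suppose that $g\eta$ is balanced and $\|\eta\|\le1$. The row and column means of $\eta$ are within $\delta$ of those of $g\eta$. They therefore vary by at most $2\delta$ with $\ell$ and with $i$, respectively. Apply $\Lambda$ to each column of $\eta$ to obtain $\Phi_0$. By (10), $\|T\Phi_0-\eta\|\le2\delta$, and $\Phi_0(\omega,\ell\bullet)$ varies with $\ell$ by at most $2\delta M^2$. Hence $(P\Phi_0)(\omega,\ell\bullet)$ varies by at most $4m\delta M^2$.

As $P(\omega,\ell\bullet)\ge\frac12$, we obtain an admissible $\Phi_1$ by adding to $\Phi_0$ numbers that depend only on $(\omega,\ell)$ and have absolute value at most $8m\delta M^2$. By (8) and (9),

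$$\|\Phi_1\|\le2M^2,\qquad|g\eta-S\Phi_1|\le g/2.$$

The residual is again balanced, so we can repeat this step and sum the resulting geometric series. Thus every balanced matrix $g\eta$ equals $S\Phi$ for an admissible $\Phi$ with $\|\Phi\|\le4M^2\|\eta\|$.

*Positivity.* The array $\Phi_*(\omega,\ell k)=1/P(\omega,\ell\bullet)$ is admissible and has entries in $[1,1+2m\delta]$. By (9), $R-S\Phi_*$ is a balanced matrix of the form $g\eta$ with $\|\eta\|=O(m\delta)$. By (8), it equals $S\Phi$ for an admissible $\Phi$ with $\|\Phi\|\le1$. Then $R=S(\Phi_*+\Phi)$ and $\Phi_*+\Phi\ge0$. □

The error left by Lemma 8 is small on average, but not in every cell. The next lemma converts such errors into entrywise small ones.

**Lemma 10.** *Let $0\le z\le Bg$. Suppose that every row of $z$ is balanced and that all column means of $z$ are at most $4\delta$. Then there is $Q$ with $r(Q)\le dL^{O(1)}$ and $|Q-z|\le17m\delta\,g$.*

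*Proof.* Fix a non-zero row $ij$ of $z$. Draw $k_1,\dots,k_m$ independently, where $k_\ell=k$ has probability proportional to $z(ij,\ell k)$. Given these, set $h_i=j$ and draw the other $h_{i'}$ independently, with probabilities proportional to $\prod_\ell g(i'h_{i'},\ell k_\ell)$. The average of this product over $h_{i'}$ is at least $1-m\delta$, and $(1-m\delta)^{-m}\le2$. So the conditional density of $h$, relative to the uniform distribution on $\{h:h_i=j\}$, satisfies

$$f(h\mid k_1,\dots,k_m)\le2\prod_{i'\ne i}\prod_\ell g(i'h_{i'},\ell k_\ell).$$

For each such $h$ define

$$y_h(\ell k)=z(ij,\ell k)\,E[f(h\mid k_1,\dots,k_m)\mid k_\ell=k],$$

which is taken to be zero if $z(ij,\ell k)=0$. This vector is balanced, because $y_h(\ell\bullet)=z(ij,\ell\bullet)\,Ef(h\mid k_1,\dots,k_m)$. Its average over uniform $h$ is row $ij$ of $z$. Moreover,

$$y_h(\ell k)\le2z(ij,\ell k)\,g(i'h_{i'},\ell k)\qquad\text{for all }i'\ne i. \tag{11}$$

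For each non-zero row, independently draw $N=\lceil B^2L^2/\delta^2\rceil$ uniform $h$. Let $Q$ be the sum of all the resulting matrices $1_hy_h^t/N$, so that $r(Q)\le mdN$.

Consider a cell $\zeta=(ij,\ell k)$. The draws for row $ij$ contribute $z(\zeta)$ times an average of $N$ independent variables in $[0,2]$ with mean one. Other rows of group $i$ contribute nothing. By (11), the remaining rows contribute at most $2g(\zeta)Y$, where

$$Y=\frac1N\sum_{i'\ne i}\sum_{j'}z(i'j',\ell k)\cdot\#\{\text{draws }h\text{ for row }i'j'\text{ with }h_i=j\}.$$

This is a sum of independent variables in $[0,B/N]$, and $EY\le4m\delta$. By the inequalities of Hoeffding and Chernoff, the first average is within $\delta/B$ of one and $Y\le8m\delta$, except with probability $O(e^{-L^2/2})$. Some outcome therefore satisfies both bounds in every cell. □

**Proposition 11.** *Let $R=g+s$ be balanced, where $0\le s\le Bg$ and $\langle s\rangle\le d^{-c}$. Then $r(R)\le dL^{O(1)}$.*

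*Proof.* Call column $\ell k$ *heavy* if $s(i\bullet,\ell k)>\delta$ for some $i$. In each group, the proportion of heavy columns is at most $m^2d^{-c}/\delta\le\delta/B$. Write $s=s'+s''$, where $s''$ is the restriction of $s$ to the heavy columns. Then the column means of $s'$ and the row means of $s''$ are at most $\delta$.

Because $R$ is balanced, the row means of $s$ vary with $\ell$ by at most $\delta$, and its column means vary with $i$ by at most $\delta$. Hence the row means of $s'$ vary by at most $2\delta$, and the column means of $s''$ by at most $\delta$.

To each row of each block of $s'$, add a multiple of the corresponding row of $g$, with coefficient in $[0,3\delta]$, so that all rows become balanced. The resulting matrix satisfies the assumptions of Lemma 10 with $B+1$ in place of $B$. Treat $s''$ in the same way, with rows and columns interchanged. We obtain $Q'$ and $Q''$, each a sum of $dL^{O(1)}$ product matrices, with $|Q'+Q''-s|\le O(m\delta)g$. Lemma 9 now applies to $R-Q'-Q''$. □

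### 5.3 Proofs of the theorems

*Proof of Theorem 2.* Let $\alpha<2$. Put $\psi(w)=(\min\{w,K\}-\tau)_+$ and $\mu=E\psi(\xi)$, so that $\mu\to1$. Lemma 8 applies to $\varphi=\psi/\mu$, with $\bar\varphi(w)=w$ and $\rho=\alpha$. Multiplying the resulting matrix by $\mu$ and using Lemma 5(c), we find whp a matrix $Q\in\mathcal C$ with

$$Q\le\psi(W),\qquad\langle\psi(W)-Q\rangle\le d^{-c}.$$

Whp $\|W\|\le K$, and then the balanced matrix $R=(W-Q)/\tau$ equals $g+s$, where

$$g=\min\{W,\tau\}/\tau,\qquad s=(\psi(W)-Q)/\tau.$$

By Lemma 5(d), the row and column means of $g$ are at least $1-\delta$. Wherever $s>0$ we have $g=1$, so $s\le(K/\tau)g$. Proposition 11 gives

$$r(W)\le r(Q)+dL^{O(1)}.$$

Thus whp $W\in\mathbb D$, and $r(W)\le d^{2+o(1)}$ by (3). If $\alpha<\beta<1$, the second part of Lemma 8 improves this to $r(W)\le2d^{1+\beta}$. The matching lower bounds are Proposition 7(b) for $\alpha>0$ and Proposition 1 for $\alpha=0$.

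If $2<\alpha<\infty$, Proposition 7(a) shows that whp $\pi(W)>0$, so $W\notin\mathbb D$. If $\alpha=\infty$, apply Proposition 7(a) to the submatrix formed by the first $\lfloor3L/\kappa\rfloor$ groups of rows and of columns. A representation of $W$ by product matrices would restrict to one of this submatrix, so again whp $W\notin\mathbb D$. □

*Proof of Theorem 3.* The lower bound is Proposition 7(a). For $0<t'<t$, Lemma 8 applies to $\varphi_{t'}$, because $\rho=\alpha\kappa_{t'}/\kappa<2$. Since $\lambda_{t'}\varphi_{t'}(W)\le W$, whp $\pi(W)\le e^{-t'}+o(1)$. Now let $t'$ increase to $t$. □

## 6 Conclusion

For the graph $G$, whether a typical discrete distribution comes from the canonical DAG is decided by the ratio $m/\log d$. Dimension is a poor guide to the size of the hidden variable needed. When $0<\alpha<2$, the model $\mathbb D_r$ reaches full dimension at $r=d^{1+o(1)}$, but it occupies a vanishing share of $\mathbb G$ until $r$ is larger by a power of $d$.

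We have not determined the volume ratio at $\alpha=2$ or the width of the transition. It is also open which constants replace $1-\gamma$ for ancestral graphs with adjacent bi-directed edges. Their canonical models involve several independent hidden variables and lack the convexity used here.

## References

Bell, J. S. (1964). On the Einstein Podolsky Rosen paradox. *Physics* **1**, 195–200.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–252.

Canfield, E. R. & McKay, B. D. (2009). The asymptotic volume of the Birkhoff polytope. *Online J. Anal. Comb.* **4**.

Chatterjee, S., Diaconis, P. & Sly, A. (2010). Properties of uniform doubly stochastic matrices. Preprint, `arXiv:1010.6136`.

de Vicente, J. I. (2017). Shared randomness and device-independent dimension witnessing. *Phys. Rev. A* **95**, 012340.

Drton, M. & Garcia, L. D. (n.d.). A comparison of a Gaussian and a binary ancestral graph model. Manuscript.

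Duarte, C., Brito, S., Amaral, B. & Chaves, R. (2018). Concentration phenomena in the geometry of Bell correlations. *Phys. Rev. A* **98**, 062114.

Elitzur, A. C., Popescu, S. & Rohrlich, D. (1992). Quantum nonlocality for each pair in an ensemble. *Phys. Lett. A* **162**, 25–28.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Ann. Statist.* **46**, 2623–2656.

González-Guillén, C. E., Jiménez, C. H., Palazuelos, C. & Villanueva, I. (2016). Sampling quantum nonlocal correlations with high probability. *Comm. Math. Phys.* **344**, 141–154.

Lin, P.-S., Vértesi, T. & Liang, Y.-C. (2022). Naturally restricted subsets of nonsignaling correlations: typicality and convergence. *Quantum* **6**, 765.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, Cambridge, UK.

Richardson, T. S. & Spirtes, P. (2002). Ancestral graph Markov models. *Ann. Statist.* **30**, 962–1030.

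Rödl, V., Ruciński, A. & Szemerédi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* **15**, 229–251.

Rosset, D., Gisin, N. & Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Inf. Comput.* **18**, 910–926.

Rudas, T., Clogg, C. C. & Lindsay, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. *J. Roy. Statist. Soc. Ser. B* **56**, 623–639.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* **21**, 163–179.
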